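# Refitting Fair Rankings on Their Own Clicks: Sharp Stability Thresholds and a Simple Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing each score by its group-wise CDF among clicked items does not give equality of opportunity in rankings, because clicks carry position bias. We ask whether this method corrects itself when it is refitted on the clicks it generates. Its only fixed point is exactly fair, and the stability of that point is determined by the complex zeros of one transform of the exposure curve. Let $R$ be the ratio of the position bias at the top and bottom slots. Refitting is locally stable whenever $R\le e^{\pi}\approx 23.14$, and for every larger $R$ there are systems in which it generically fails to converge. Averaging successive CDFs with step size $\alpha$ moves this sharp threshold to $e^{(2-\alpha)\pi}$. Beyond $e^{2\pi}$, every step size can fail. In contrast, averaging only the denominator of the CDF gives convergence from every starting point for every finite $R$, even under drifting position bias.

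## 1 Introduction

The group-wise cumulative distribution function (CDF) transformation is one of the simplest tools for fair ranking. Nandy et al. [15] use it to obtain equality of opportunity (EO) [6] at all thresholds: each score is replaced by its quantile among the positive examples of its group. When the positive examples are clicks, they show that each click should be weighted by the inverse of its position bias (see also [14]). Without the weights, the transformation overshoots in their simulation and favors the group that was initially under-exposed. The weights have to be estimated from logged positions [1, 8, 15, 18], and online fairness controllers such as [13] rely on them as well.

In production, such a transformation is refitted as new clicks arrive. A second unweighted fit would see the overshoot of the first and push back. This suggests the question studied here: *does the unweighted method reach the fair ranking by itself, with no knowledge of the position bias?*

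It is known that deployment can invalidate a fairness constraint fitted to earlier data [12]. Repeated fitting is also the subject of performative prediction. There, convergence is obtained from contraction conditions [10, 16], from regularization or normalization under structured feedback [5], or by randomizing over models [3, 4]. Those results concern risk minimization and do not decide our question. In particular, we will see that one-step contraction of the disparity can fail for every $R>2$, far below the true stability threshold. Ignatov and Yordanov [7] study the related operation of iterating a single Lorenz curve, with no competition between groups. To our knowledge, the iteration considered here has not been analyzed.

In Section 2 we define the iteration and show that its unique fixed point is fair. In Section 3 we compute the full spectrum at that point and derive sharp thresholds. We also show that the standard $1/j$ position bias makes refitting unstable on long lists, and that instability can produce recurring unfairness from generic initial scores. In Section 4 we give a one-line modification that converges globally and never uses positions. All proofs are in the Appendix.

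## 2 Equality of opportunity through repeated post-processing

We follow the notation of [15]. A document has a score $s(X)$, a characteristic $C\in\{1,\dots,m\}$ with $m\ge2$, and a response $Y(1)$ at the top position. We call it *relevant* if $Y(1)=1$. Let $\pi_c=\mathbb P(C=c)>0$ and $M_c=\mathbb P(Y(1)=1\mid C=c)>0$.

**Assumption 1.**

1. Each query ranks $K$ i.i.d. documents.
2. Given the candidates, a relevant document at position $j$ is clicked with probability $w_j$, and an irrelevant one is never clicked. Here $1=w_1\ge\dots\ge w_K=1/R$ with $1<R<\infty$.
3. Scores have no atoms. The CDF $F^*_{c,1}$ of the relevant scores of group $c$ is strictly increasing on an interval carrying all scores of that group.

Put $U=F^*_{C,1}(s(X))$, which is uniform among the relevant documents of each group. This coordinate is used only in the analysis. The functions
$$N_c(u)=\mathbb P(U\le u\mid C=c),\qquad N=\sum_c\pi_cN_c$$
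are increasing homeomorphisms of $[0,1]$.

A *scoring rule* $S=(S_1,\dots,S_m)$ assigns the score $S_C(U)$, where each $S_c$ is nondecreasing.

**Definition 1 (Disparity).** Let $H_c$ be the CDF of $S_c(U)$ among relevant documents of group $c$. The disparity of $S$ is
$$D(S)=\max_{c,d}\|H_c-H_d\|_\infty .$$

When $D(S)=0$, the positions of relevant documents and the scores of clicked documents have the same distributions in all groups. These are the two guarantees that [15, Theorem 1] obtains using known weights.

### 2.1 The refitting map

Until Section 4 we work at the population level. Let $\mathcal S$ be the set of rules whose components are $C^1$ bijections of $[0,1]$ with positive derivative, equipped with the $C^1$ topology. On this set $H_c=S_c^{-1}$.

A relevant document that beats each competitor with probability $p$ is clicked with probability
$$\psi(p)=\sum_{j=1}^K w_j\binom{K-1}{j-1}(1-p)^{j-1}p^{K-j}.$$
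Note that $\psi(0)=1/R$, $\psi(1)=1$ and $\psi'>0$ on $(0,1)$. Under $S$, the exposure at score $s$ and the exposure at quantile $u$ of group $c$ are
$$b(s)=\psi\Big(\sum_d\pi_dN_d(H_d(s))\Big),\qquad a_c(u)=b(S_c(u)).$$
The unweighted CDF transformation fitted to the resulting clicks is therefore
$$\Phi_c(S)(u)=\frac1{Z_c}\int_0^u a_c(v)\,dv,\qquad Z_c=\int_0^1a_c(v)\,dv. \tag{1}$$
We study the iteration
$$S^{t+1}=\Phi^{(\alpha)}(S^t):=(1-\alpha)S^t+\alpha\,\Phi(S^t),\qquad 0<\alpha\le1. \tag{2}$$
Plain refitting is $\alpha=1$. Smaller values keep an exponential moving average of the CDFs, a natural form of the online updating suggested in [15, Appendix A.1].

Define
$$a=\psi\circ N,\qquad Z=\int_0^1a,\qquad \sigma(u)=\frac1Z\int_0^ua .$$
Thus $a$ is the exposure curve of the fair ranking.

**Lemma 1 (The fixed point is fair).** The only fixed point of (2) is $S^*=(\sigma,\dots,\sigma)$, and $D(S^*)=0$.

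Ignoring the weights thus causes no bias at equilibrium. It remains to decide whether the equilibrium is reached.

## 3 A sharp stability criterion

The answer is governed by the entire function
$$\chi(z)=\int_0^1a(u)^z\,du .$$
Let
$$\rho_\alpha=\sup\Big(\{1-\alpha\}\cup\Big\{\Big|1-\alpha+\frac{\alpha}{1-z}\Big|:\chi(z)=0\Big\}\Big),$$
and let $\Omega_\alpha$ be the open disc whose center and radius both equal $1/(2-\alpha)$.

**Theorem 1.** Under Assumption 1, the following hold.

1. *(Stability)* If $\chi$ has no zero in the closure of $\Omega_\alpha$, then $\rho_\alpha<1$. For each $r\in(\rho_\alpha,1)$ there is a constant $B$ such that, for all $S^0$ in a neighborhood of $S^*$ and all $t$,
$$D(S^t)\le B\,r^t\,\|S^0-S^*\|_\infty .$$
2. *(Instability)* If $\chi$ has a zero in $\Omega_\alpha$, then $\rho_\alpha>1$. There is $\delta>0$ such that every neighborhood of $S^*$ contains an $S^0$ with $\sup_tD(S^t)>\delta$.

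The proof shows that the nonzero eigenvalues of the linearization of $\Phi$ are exactly the numbers $1/(1-z)$ with $\chi(z)=0$. They depend on the groups only through the pooled curve $a$. Since $\chi$ has no real zero, none of these eigenvalues is real, so every corresponding mode oscillates.

### 3.1 The thresholds $e^{\pi}$ and $e^{2\pi}$

**Theorem 2.** Fix any population satisfying Assumption 1.

1. If $R\le e^{(2-\alpha)\pi}$, then (2) is stable for every $K$ and every position bias with ratio $R$. Moreover, $\rho_1<(\log R)/\pi$ for every $R$.
2. If $R>e^{(2-\alpha)\pi}$, then for all large $K$ there is a position bias, taking only the values $1$ and $1/R$, for which (2) is unstable.
3. If $R>e^{2\pi}$, this position bias can be chosen so that (2) is unstable for all $\alpha\in(0,1]$ simultaneously.

**Case $w_j=1/\log_2(1+j)$:** Plain refitting is stable for all $K\le 9\times10^6$. For $K=50$, as in the simulation of [15], we get $\rho_1<0.56$ whatever the score distributions are.

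**Case $w_j=j^{-\eta}$:** This other standard model [8] behaves differently.

**Proposition 1.** Suppose $N$ has a finite left derivative at $1$, and let $w_j=j^{-\eta}$ with $\eta>0$. As $K\to\infty$, the function $\chi$ has a zero at
$$z_K=\frac1\eta\Big(1+\frac{2\pi i+o(1)}{\log K}\Big).$$
Hence, for large $K$, plain refitting is unstable if $\eta>1/2$, and every step size is unstable if $\eta>1$. For $\eta=1$ we have $\rho_1\ge(1+o(1))\log K/(2\pi)$.

**Misspecified weights:** Suppose clicks are weighted by $1/\hat w_j$, for fixed but incorrect $\hat w_j>0$. The map is then (1) with $w_j/\hat w_j$ in place of $w_j$. The proofs of Lemma 1, Theorem 1 and Theorem 2(1) do not use monotonicity of $w$. They therefore apply with
$$R=\frac{\max_j w_j/\hat w_j}{\min_j w_j/\hat w_j}.$$
Locally, refitting removes the entire error caused by the weights as long as this ratio is at most $e^\pi$.

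**Comparison with contraction:** In a single round, the linearized map can multiply the disparity by a factor arbitrarily close to $R-1$ (Appendix A.3). Its long-run growth factor is nevertheless below $(\log R)/\pi$.

### 3.2 Persistent unfairness

An unstable iteration might leave the fair point and later return to it for good. The next result rules this out for generic initial scores. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. The complement of a meagre subset of $\mathcal S$ is dense.

**Theorem 3.** Suppose $\rho_\alpha>1$ and one of the following holds:

- (a) $\alpha<1$ and every $N_c$ is analytic in a neighborhood of $[0,1]$;
- (b) $\alpha=1$, $m=2$ and $N_1(u)=N_2(u)=u$.

Then there is $\delta>0$ such that $\limsup_{t\to\infty}D(S^t)\ge\delta$ for every $S^0$ outside a meagre subset of $\mathcal S$.

The condition on $N_c$ in (b) holds when relevance is independent of the score within each group. Since Theorem 2 applies to every population, generic non-convergence occurs for every $\alpha\in(0,1]$ and every $R>e^{(2-\alpha)\pi}$. It occurs with unlimited data and an unchanging population.

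## 4 A simple globally convergent variant

An empirical CDF is a cumulative count divided by a total. Averaging this ratio cannot always stabilize the loop, by Theorem 2. We now keep the numerator fresh and average only the denominator, in the spirit of two-timescale methods [2].

**Algorithm 1** Refitting with slow denominators

**Require:** any scoring rule $S^0$, a batch size $n$, and steps $\beta_1,\beta_2,\ldots\in[0,1]$.

For $t=0,1,\dots,T$:

1. Serve $n$ independent queries with $S^t$, breaking ties at random.
2. Let $Q_{c,t}(x)$ count the clicked documents of group $c$ with $s(X)\le x$.
3. Set $\theta_{c,0}=Q_{c,0}(\infty)$ if $t=0$, and $\theta_{c,t}=\theta_{c,t-1}^{1-\beta_t}\,Q_{c,t}(\infty)^{\beta_t}$ otherwise.
4. Let $S^{t+1}$ give a document of group $c$ the score $Q_{c,t}(s(X))/\theta_{c,t}$.

This stores one more number per group than plain refitting. Scores may exceed $1$ and are not truncated.

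We now allow the position bias to change between rounds, possibly in response to the past. We require only that it be nonincreasing with values in $[1/R,1]$. Let $b_t(s)$ be the click probability of a relevant document with score $s$ in round $t$. Viewing $Q_{c,t}$ as a function of $u$, put
$$\hat A_{c,t}(u)=\frac{Q_{c,t}(u)}{nK\pi_cM_c},\qquad A_{c,t}(u)=\int_0^ub_t(S^t_c(v))\,dv .$$
The second function is the expectation of the first, given the past.

**Theorem 4.** Suppose $\|\hat A_{c,t}-A_{c,t}\|_\infty\le\varepsilon\le1/(2R)$ for all $c$ and all $t\le T$. Let $0\le t_0\le T$, and suppose $\beta_t\le1/(2R^2)$ for $t>t_0$. Then
$$D(S^{T+1})\le3\log R\prod_{t=t_0+1}^T(1-\beta_t)+14R^3\varepsilon .$$
With probability at least $1-\delta$, all the errors $\|\hat A_{c,t}-A_{c,t}\|_\infty$ are at most
$$\frac1{\min_c\pi_cM_c}\sqrt{\frac{\log(2Km(T+1)/\delta)}{2n}},$$
provided this number is at most $1/(2R)$.

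The constant step $\beta_t=1/(2R^2)$ gives geometric convergence down to sampling error. If $R$ is unknown, take $\beta_t=1/(t+1)$, which divides by the geometric mean of all totals observed so far. The first term is then at most $3\lceil2R^2\rceil\log R/(T+1)$.

The proof also gives a global statement about the unmodified method.

**Corollary 1.** If $R<2$, population-level plain refitting satisfies $D(S^t)=O\big((2-2/R)^t\big)$ from every starting rule.

## 5 Conclusion

We have described three ways of refitting the CDF transformation on its own clicks: 1) with no averaging, the sharp threshold for guaranteed local stability is $e^\pi$; 2) when the CDFs are averaged, it is $e^{(2-\alpha)\pi}$; and 3) when only the denominators are averaged, convergence is global for every finite $R$. For plain refitting with $2\le R\le e^\pi$, our convergence guarantee is local only. Dependent candidates and slots with zero exposure are outside our model.

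## Broader impact

A fairness correction that is refitted regularly can itself generate recurring disparities, so it should be monitored across successive refits. Algorithm 1 may be useful where positions are not logged or propensities drift. It needs the protected characteristic at serving time. It also treats the response at the top position as the measure of merit, and does not correct any prejudice contained in that response. Our results are theoretical and have not been tested on production data.

## References

[1] A. Agarwal, I. Zaitsev, X. Wang, C. Li, M. Najork, and T. Joachims. Estimating position bias without intrusive interventions. In *WSDM*, 2019.

[2] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29:291–294, 1997.

[3] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

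[4] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[5] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[6] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

[7] Z. Ignatov and V. Yordanov. On iterated Lorenz curves with applications. arXiv:2401.13183, 2024.

[8] T. Joachims, A. Swaminathan, and T. Schnabel. Unbiased learning-to-rank with biased feedback. In *WSDM*, 2017.

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

[10] A. Mahrous and R. Di Pietro. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.

[11] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

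[12] A. Mishler and N. Dalmasso. Fair when trained, unfair when deployed: Observable fairness measures are unstable in performative prediction settings. arXiv:2202.05049, 2022.

[13] M. Morik, A. Singh, J. Hong, and T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. In *SIGIR*, 2020.

[14] P. Nandy, C. DiCiccio, D. Venugopalan, H. Logan, K. Basu, and N. El Karoui. Achieving fairness via post-processing in web-scale recommender systems. In *FAccT*, 2022.

[15] P. Nandy, A. Sepehri, K. Basu, H. Logan, D. Agarwal, and N. El Karoui. Scalable assessment and mitigation strategies for fairness in rankings. arXiv:2006.11350v1, 2020.

[16] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

[17] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[18] X. Wang, N. Golbandi, M. Bendersky, D. Metzler, and M. Najork. Position bias estimation for unbiased learning to rank in personal search. In *WSDM*, 2018.

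## A Appendix

Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both endpoints, and let $X_0=C_0^m$ with the supremum norm. Let $X_1$ consist of its $C^1$ elements, with norm $\|g\|_{C^1}=\max_c\|g_c'\|_\infty$. Spectra refer to complexified operators.

### A.1 Proofs of Section 2

**Proof of Lemma 1.** At a fixed point, $S_c'=b(S_c)/Z_c$, so $H_c'=Z_c/b$. Each $H_c'$ integrates to one. Hence all the $Z_c$ coincide, and so do all the $H_c$. For any rule with equal components we have $a_c=a$, and therefore $\Phi(S)=S^*$. This proves both existence and uniqueness. ∎

### A.2 Linearization and proof of Theorem 1

Write $\phi_{cd}=H_d\circ S_c$. Its inverse is $\phi_{dc}$, and $D(S)=\max_{c,d}\|\phi_{cd}-\mathrm{id}\|_\infty$. Also,
$$a_c=\psi(N+e_c),\qquad e_c=\sum_d\pi_d\,(N_d\circ\phi_{cd}-N_d).$$
By uniform continuity, $\|e_c\|_\infty\to0$ as $D(S)\to0$. Thus, uniformly over $S\in\mathcal S$,
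$$D(S)\to0\quad\Longrightarrow\quad\|\Phi(S)-S^*\|_{C^1}\to0. \tag{3}$$

For $g\in X_0$ define
$$(\Gamma g)_c(u)=\sum_d\pi_d\int_0^u(g_c-g_d)\frac{\psi'(N)}{a}\,dN_d,\qquad (Lg)_c=(\Gamma g)_c-(\Gamma g)_c(1)\,\sigma .$$
The operator $L$ is compact on $X_0$ by the Arzelà–Ascoli theorem.

**Lemma 2.** As $\|g\|_{C^1}\to0$, we have $D(S^*+g)=O(\|g\|_\infty)$ and
$$\|\Phi(S^*+g)-S^*-Lg\|_\infty=o(\|g\|_\infty).$$

**Proof.** Let $S=S^*+g$ and $D=D(S)$. We have $S_c(x)-S_c(\phi_{dc}(x))=g_c(x)-g_d(x)$. Since $\sigma'$ is continuous and at least $1/R$, the mean value theorem gives, uniformly in $x$,
$$x-\phi_{dc}(x)=\frac{g_c(x)-g_d(x)}{\sigma'(x)}+o(\|g\|_\infty). \tag{4}$$
This proves the first assertion. Next,
$$N_d(\phi_{cd}(v))-N_d(v)=\int_0^1\big(1_{\{\phi_{dc}(x)\le v\}}-1_{\{x\le v\}}\big)\,dN_d(x).$$
Hence $\int|e_c|\le D$ and $\int e_c^2=o(\|g\|_\infty)$. Taylor's formula for $\psi$ and Fubini's theorem yield
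$$\int_0^u(a_c-a)=\sum_d\pi_d\int_0^1\int_{\phi_{dc}(x)}^x1_{\{v\le u\}}\psi'(N(v))\,dv\,dN_d(x)+o(\|g\|_\infty).$$

Replacing the inner integrand by its value at $v=x$ costs $o(\|g\|_\infty)$, uniformly in $u$. Indeed, $\psi'\circ N$ is uniformly continuous. The indicator can change only when $|x-u|\le D$, and the $dN_d$-mass of that interval tends to zero uniformly in $u$.

Using (4) and $\sigma'=a/Z$, we obtain
$$\int_0^ua_c=Z\big(\sigma(u)+(\Gamma g)_c(u)\big)+o(\|g\|_\infty).$$
Dividing by the value at $u=1$ finishes the proof. ∎

**Lemma 3.** The nonzero spectrum of $L$ is $\{1/(1-z):\chi(z)=0\}$.

**Proof.** The function $\ell=\log a$ is continuous and of bounded variation, with $d\ell=\psi'(N)\,dN/a$. The operator $L$ vanishes on vectors with equal components, and
$$(Lg)_c-(Lg)_d=\Lambda(g_c-g_d),\qquad \Lambda f(u):=\int_0^uf\,d\ell-\sigma(u)\int_0^1f\,d\ell. \tag{5}$$
In the coordinates $(g_1,g_2-g_1,\dots,g_m-g_1)$, it is block triangular with diagonal blocks $0,\Lambda,\dots,\Lambda$. So it suffices to find the nonzero eigenvalues of the compact operator $\Lambda$ on $C_0$. We use the usual reduction of a rank-one perturbation of a Volterra operator to a first-order equation.

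For $\zeta\ne0$, the equation $f=\zeta\Lambda f$ is equivalent to
$$df=\zeta f\,d\ell-\kappa\,d\sigma,\qquad f(0)=f(1)=0,$$
for some constant $\kappa$, since the boundary conditions force $\kappa=\zeta\int f\,d\ell$. Multiplying by $a^{-\zeta}$ and integrating from $0$ gives
$$f(u)=-\frac\kappa Z\,a(u)^\zeta\int_0^ua(v)^{1-\zeta}\,dv .$$
A nonzero solution with $f(1)=0$ exists exactly when $\chi(1-\zeta)=0$. Finally, $\chi(1)=Z\neq0$, so every zero of $\chi$ arises in this way. ∎

Consequently $L_\alpha=(1-\alpha)\mathrm{Id}+\alpha L$ has spectral radius $\rho_\alpha$. We also need the standard unstable cone construction (see [17]).

**Lemma 4.** Let $L$ be compact on a real Banach space, and suppose $L_\alpha$ has spectral radius greater than one. There are an equivalent norm $|\cdot|$, a nonempty open cone $\mathcal C$ not containing $0$, and constants $\epsilon>0$, $\nu>1$, such that
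$$x\in\mathcal C,\quad|y-L_\alpha x|\le\epsilon|x|\quad\Longrightarrow\quad y\in\mathcal C,\quad|y|\ge\nu|x| .$$

**Proof.** The spectrum can accumulate only at $1-\alpha$. Choose $1<\mu_1<\mu_2$ below the spectral radius so that no spectral point has modulus in $[\mu_1,\mu_2]$. The resulting spectral splitting $x=x_u+x_s$ admits an equivalent norm $|x|=\max(|x_u|,|x_s|)$ with $|L_\alpha x_u|\ge\mu_2|x_u|$ and $|L_\alpha x_s|\le\mu_1|x_s|$. Take $\mathcal C=\{|x_u|>|x_s|\}$, $\epsilon=(\mu_2-\mu_1)/3$ and $\nu=\mu_2-\epsilon$. ∎

**Proof of Theorem 1.** We have
$$1-\alpha+\frac\alpha{1-z}=\frac{1-(1-\alpha)z}{1-z},$$
$$|1-(1-\alpha)z|^2-|1-z|^2=\alpha\big(2\operatorname{Re}z-(2-\alpha)|z|^2\big).$$
So the eigenvalue associated with $z$ has modulus greater than one inside $\Omega_\alpha$, and less than one outside its closure. The eigenvalues accumulate only at $1-\alpha$, which gives both assertions about $\rho_\alpha$. Write $g^t=S^t-S^*$.

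*Part 1.* Choose an equivalent norm $|\cdot|$ on $X_0$ in which $L_\alpha$ has norm less than $r$. By Lemma 2, there is a small $r_0>0$ such that $\|g^t\|_{C^1}\le r_0$ implies both $|g^{t+1}|\le r|g^t|$ and $D(S^t)=O(|g^t|)$.

By (3), there is $r_1>0$ such that, if also $|g^t|\le r_1$, then $\|\Phi(S^t)-S^*\|_{C^1}\le r_0$. By (2), the neighborhood $\{\|g\|_{C^1}\le r_0,\ |g|\le r_1\}$ is therefore invariant, and the bound follows.

*Part 2.* Apply Lemma 4 on $X_0$. Choose $r_0$ so that $\|g^t\|_{C^1}\le r_0$ implies $|g^{t+1}-L_\alpha g^t|\le\epsilon|g^t|$. By (3), choose $\delta$ so that $D(S)\le\delta$ implies $\|\Phi(S)-S^*\|_{C^1}\le r_0$.

Since $X_1$ is dense in $X_0$, we can take $g^0\in\mathcal C\cap X_1$ with arbitrarily small $C^1$ norm. Suppose $D(S^t)\le\delta$ for all $t$. Then $\|g^t\|_{C^1}\le r_0$ for all $t$, whereas Lemma 4 gives $|g^t|\ge\nu^t|g^0|$. This is a contradiction. ∎

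### A.3 Proofs of Section 3.1

**Proof of Theorem 2.** Part 1 uses the classical zero-free strip for the transform of a bounded random variable. We have $|\log a+\frac12\log R|<\frac12\log R$ on $(0,1)$. Hence, for $|y|\le\pi/\log R$,
$$\operatorname{Re}\big(R^{iy/2}\chi(x+iy)\big)=\int_0^1a^x\cos\big(y(\log a+\tfrac12\log R)\big)\,du>0 .$$
Every zero thus has $|\operatorname{Im}z|>\pi/\log R$. Since zeros have no finite accumulation point, $\rho_1<(\log R)/\pi$. If $\log R\le(2-\alpha)\pi$, the strip contains the closure of $\Omega_\alpha$.

For parts 2 and 3, fix a real $x_0$ and define $q\in(0,1)$ by $q/(1-q)=R^{x_0}$. Let $w_j=1$ for $j\le K(1-N(q))$, and $w_j=1/R$ otherwise.

In the fair ranking, a document at quantile $u$ has position $1+\mathrm{Bin}(K-1,1-N(u))$. As $K\to\infty$, the law of large numbers gives $a(u)\to1/R$ for $u<q$ and $a(u)\to1$ for $u>q$. By dominated convergence, locally uniformly in $z$,
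$$\chi(z)\to qR^{-z}+1-q .$$
The limit vanishes at $z_0=x_0+i\pi/\log R$. By Hurwitz's theorem, $\chi$ has zeros converging to $z_0$.

For part 2, take $x_0=1/(2-\alpha)$, so that $z_0\in\Omega_\alpha$. For part 3, take $x_0=1/2$. Then $z_0$ lies in the disc $\{|z-\frac12|<\frac12\}$, which is contained in every $\Omega_\alpha$. ∎

**One-step expansion.** By (4), the linearized disparity of $f=g_c-g_d$ is $\|f/\sigma'\|_\infty$. Let $f/\sigma'$ approximate $-1_{(u,1)}$ in (5). This shows that the corresponding operator norm of $\Lambda$ is at least $\sigma(u)(1-a(u))/a(u)$. For the two-level biases above, this quantity approaches $R-1$ on letting $K\to\infty$, then $u\uparrow q$, then $q\uparrow1$.

**Proof of Proposition 1.** Let $\kappa=N'(1)$. Since $1-N(1-v)\ge v\sum_c\pi_cM_c$, we have $\kappa>0$. Moreover, $(1-N(1-v))/v$ lies between two positive constants on $(0,1]$.

We have $a(1-v)=\mathbb E(1+\xi)^{-\eta}$, where $\xi$ is binomial with mean $\mu=(K-1)(1-N(1-v))$. Jensen's inequality and the Chernoff bound give, for $0<h<1$,
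$$(1+\mu)^{-\eta}\le a(1-v)\le(1+(1-h)\mu)^{-\eta}+e^{-h^2\mu/2}.$$
It follows that $y_K(x)=K^{\eta x}a(1-K^{x-1})$ lies between two positive constants for $x\in[0,1]$. It also tends to $\kappa^{-\eta}$ for each $x\in(0,1)$.

Put $z=(1+\zeta/\log K)/\eta$. The range $v<1/K$ contributes $O(1/K)$ to $\chi(z)$. Substituting $v=K^{x-1}$ in the rest gives, locally uniformly in $\zeta$,
$$\frac K{\log K}\,\chi(z)=\int_0^1e^{-\zeta x}\,y_K(x)^z\,dx+O\Big(\frac1{\log K}\Big)\longrightarrow\frac1\kappa\int_0^1e^{-\zeta x}\,dx .$$
The limit vanishes at $\zeta=2\pi i$, and Hurwitz's theorem supplies $z_K$.

The point $1/\eta$ lies in $\Omega_1$ if $\eta>1/2$, and in $\{|z-\frac12|<\frac12\}$ if $\eta>1$. For $\eta=1$, use $\rho_1\ge1/|1-z_K|$. ∎

### A.4 Proof of Theorem 3

As in saddle-avoidance arguments [9], we pull back a local stable set. The main work is to control the degeneracy of the derivative.

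In both cases the $N_c$ are smooth. The map $S\mapsto\phi_{cd}\in C[0,1]$ has directional derivative
$$g\mapsto(g_c-g_d\circ\phi_{cd})/S_d'(\phi_{cd}).$$
As an operator on $X_1$, this is compact and depends continuously on $S$ in operator norm. Hence $\Phi:\mathcal S\to\mathcal S$ is continuously differentiable, with compact derivative $d\Phi_S$.

Put
$$G_c=g_c\circ H_c,\qquad h_c=H_c',\qquad p=\sum_d\pi_dN_d(H_d),\qquad F_c=\Phi_c(S)\circ H_c .$$
Then $F_c'=\psi(p)h_c/Z_c$ and $Z_c=\int_0^1\psi(p)h_c$. Differentiating (1) gives
$$(d\Phi_Sg)_c\circ H_c=I_c-I_c(1)F_c,\qquad I_c(s)=\frac1{Z_c}\int_0^sh_c\,\psi'(p)\sum_d\pi_dN_d'(H_d)\,h_d\,(G_c-G_d). \tag{6}$$

At $S^*$ the derivative is $L$. It now maps $X_0$ into $X_1$, so it has the same nonzero eigenvalues on both spaces. Apply Lemma 4 on $X_1$. Choose a closed $C^1$ ball $\mathcal B\subset\mathcal S$ about $S^*$, of radius $r_0$, on which the derivative of $\Phi^{(\alpha)}$ is within $\epsilon$ of $L_\alpha$ in the norm of that lemma.

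Let $W$ be the closed set of rules whose entire forward orbit lies in $\mathcal B$. *No two points of $W$ differ by an element of $\mathcal C$.* Otherwise the mean value inequality and Lemma 4 would make their orbits separate exponentially. In particular, $W$ is nowhere dense.

By (3), choose $\delta$ so that $D(S)<\delta$ implies $\|\Phi(S)-S^*\|_{C^1}\le r_0/2$. If $\limsup D(S^t)<\delta$, then (2) gives $\limsup\|S^t-S^*\|_{C^1}\le r_0/2$, so the orbit enters $W$. It therefore suffices to show that each closed set $W_t=\{S^0:S^t\in W\}$ has empty interior. We deduce this from two claims, which are proved afterwards.

**Claim 1:** In case (a), the derivative of $\Phi^{(\alpha)}$ is invertible on a dense subset of $\mathcal S$.

In case (b), put $J_Sg=G_1-G_2\in C_0$. By (6), $d\Phi_S=E_SJ_S$ for a bounded operator $E_S:C_0\to X_1$.

**Claim 2:** In case (b), $J_{\Phi(S)}E_S$ has dense range in $C_0$ for every $S\in\mathcal S$.

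In case (a), Claim 1 and the inverse function theorem show that the image of every nonempty open set contains a nonempty open set. The same then holds for every iterate of the map. Hence $W_t$ has empty interior.

In case (b), suppose $S^0$ is interior to $W_t$. The operator $J_{S^0}$ has dense range. By Claim 2 and the chain rule, so does $J_{S^t}\,d(\Phi^t)_{S^0}$. Therefore the closure of the range of $d(\Phi^{t+1})_{S^0}$ contains the range of $d\Phi_{S^t}$.

The latter range meets the open cone $\mathcal C$, because $S^t\in\mathcal B$. So $d(\Phi^{t+1})_{S^0}\,g\in\mathcal C$ for some $g$. For small $\tau>0$, the points $\Phi^{t+1}(S^0+\tau g)$ and $\Phi^{t+1}(S^0)$ lie in $W$ and differ by an element of $\mathcal C$. This is impossible.

**Proof of Claim 1:** Let $\lambda=-(1-\alpha)/\alpha$, which is nonzero. By the Fredholm alternative, the derivative is invertible unless $\lambda$ is an eigenvalue of $d\Phi_S$. For $\kappa\in\mathbb R^m$, consider the linear initial value problem
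$$\lambda G_c'=I_c'-\kappa_cF_c',\qquad G_c(0)=0,\qquad c=1,\dots,m,$$
where $I_c'$ is the linear function of $G$ given by (6). Its solution is identically zero only when $\kappa=0$. Write $G(1)=\mathcal M(H)\kappa$, where $\mathcal M(H)$ is an $m\times m$ matrix. The condition $G(1)=0$ is equivalent to $\kappa_c=I_c(1)$ for all $c$. Thus $\lambda$ is an eigenvalue exactly when $\det\mathcal M(H)=0$.

Consider the segment $H_c^\tau=(1-\tau)H_c+\tau\sigma^{-1}$ for $0\le\tau\le1$. Its inverses form a continuous path in $\mathcal S$ from $S$ to $S^*$. Since the $N_c$ are analytic, the coefficients of the differential equation extend holomorphically in $\tau$ to a neighborhood of $[0,1]$, uniformly in $s$. Hence $\det\mathcal M(H^\tau)$ is analytic in $\tau$.

This determinant is nonzero at $\tau=1$, because $L$ has no nonzero real eigenvalue by Lemma 3. It is therefore nonzero for arbitrarily small $\tau>0$.

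**Proof of Claim 2:** Let $k_1=\pi_2/Z_1$ and $k_2=\pi_1/Z_2$. For $\Delta\in C_0$, put $I(s)=\int_0^s\psi'(p)h_1h_2\Delta$. The weight $\psi'(p)h_1h_2$ is positive on $(0,1)$, so every $C^1$ function $I$ with compact support in $(0,1)$ arises in this way. For these functions, (6) and $\Phi_c(S)^{-1}=H_c\circ F_c^{-1}$ give
$$J_{\Phi(S)}E_S\Delta=k_1\,I\circ F_1^{-1}+k_2\,I\circ F_2^{-1}.$$

Suppose a nonzero finite signed measure $\mu$ on $(0,1)$ annihilates the range. Its push-forwards then satisfy
$$k_1(F_1^{-1})_*\mu=-k_2(F_2^{-1})_*\mu .$$
Comparing total variations gives $k_1=k_2$. The function $f(x)=\mu((0,x])$ therefore satisfies $f\circ F_2\circ F_1^{-1}=-f$.

Every orbit of the increasing map $F_2\circ F_1^{-1}$ is monotone, and $f$ alternates in sign along it with constant absolute value. Since $f$ has bounded variation, $f=0$. This contradicts $\mu\neq0$, so the range is dense by the Hahn–Banach theorem. ∎

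### A.5 Proofs of Section 4

**Proof of Theorem 4.** The function $b_t:\mathbb R\to[1/R,1]$ is nondecreasing and common to all groups. Put $\kappa_{c,t}=\theta_{c,t}/(nK\pi_cM_c)$, so that $S_c^{t+1}=\hat A_{c,t}/\kappa_{c,t}$.

For the proof only, we extend these functions to $u>1$. Keep $S_c^0$ constant there. Recursively, define $A_{c,t}$ by its integral formula, keep $\hat A_{c,t}-A_{c,t}$ equal to its value at $1$, and set $S_c^{t+1}=\hat A_{c,t}/\kappa_{c,t}$.

All these functions are nondecreasing, and the error bound persists. Each $A_{c,t}$ is convex, vanishes at zero and has slopes in $[1/R,1]$. Consequently,
$$x\mapsto\log A_{c,t}(e^x)\quad\text{has slopes in }[1,R]. \tag{7}$$

Fix two groups $c,d$, and set
$$k_t=\log\frac{\kappa_{c,t}}{\kappa_{d,t}},\qquad y_t=\log\frac{\hat A_{c,t}(1)}{\hat A_{d,t}(1)},\qquad\omega=2R^2\varepsilon,\qquad\xi=6R^3\varepsilon .$$
Then $k_0=y_0$ and $k_t=(1-\beta_t)k_{t-1}+\beta_ty_t$. Since $R\varepsilon\le1/2$, removing the hats changes $y_t$ by at most $4R\varepsilon$. In particular, $|k_t|\le\log R+\xi$.

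Call a pair $P,P^\circ\ge0$ *valid at $t$* if, for all $u\ge0$,
$$S_c^{t+1}\big(e^P(u+\omega)\big)\ge S_d^{t+1}(u),\qquad S_d^{t+1}\big(e^{P^\circ}(u+\omega)\big)\ge S_c^{t+1}(u). \tag{8}$$
Write $k^\pm=\max(\pm k,0)$. The first inequality in (8) follows from the two conditions
$$P\ge k_t^+,\qquad A_{c,t}\big(e^P(u+\omega-\omega/R)\big)\ge e^{k_t}A_{d,t}(u)\quad\text{for all }u\ge0. \tag{9}$$
Indeed, increasing the argument to $e^P(u+\omega)$ adds at least $e^P\omega/R^2\ge(1+e^{k_t})\varepsilon$, which covers both sampling errors. The second inequality has a symmetric sufficient condition.

*Initialization.* Since $u/R\le A_{c,t}(u)\le u$, condition (9) shows that $P=\log R+k_{t_0}^+$ and $P^\circ=\log R+k_{t_0}^-$ are valid at $t_0$. We use the potential
$$V=\max\{k^++P^\circ/2,\ k^-+P/2\}.$$
At $t_0$ it equals $|k_{t_0}|+\frac12\log R$, which is at most $\frac32\log R+\xi$.

*One round.* Suppose $(P,P^\circ)$ is valid at $t-1$. Apply $b_t$ to the first inequality in (8) and integrate, to get
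$$A_{c,t}\big(e^P(u+\omega)\big)\ge e^P\omega/R+e^PA_{d,t}(u).$$
Since $A_{c,t}$ is $1$-Lipschitz,
$$A_{c,t}\big(e^P(u+\omega-\omega/R)\big)\ge e^PA_{d,t}(u). \tag{10}$$
At $u=1$, (7) gives $\log A_{c,t}(1)+R(P+\omega)\ge P+\log A_{d,t}(1)$. Together with the symmetric inequality, this yields
$$-(R-1)P-\xi\le y_t\le(R-1)P^\circ+\xi. \tag{11}$$
Define
$$\tilde P=\max\Big\{0,\ k_t,\ P+\frac{k_t-P}R\Big\},\qquad\tilde P^\circ=\max\Big\{0,\ -k_t,\ P^\circ-\frac{k_t+P^\circ}R\Big\}. \tag{12}$$
By (7), replacing $P$ by $\tilde P$ on the left of (10) changes its logarithm by at least
$$\min\{\tilde P-P,\ R(\tilde P-P)\}\ge k_t-P .$$
So $\tilde P$ satisfies (9). By symmetry, $(\tilde P,\tilde P^\circ)$ is valid at $t$.

*Decrease of the potential.* Let $\beta=\beta_t\le1/(2R^2)$, let $V$ be the potential at $t-1$, and put $E=(1-\beta)V+\beta\xi$. By symmetry, assume $k_t\ge0$. Then $\tilde P^\circ\le(1-1/R)P^\circ$, and (11) gives
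$$k_t+\frac{\tilde P^\circ}2\le(1-\beta)k_{t-1}^++\Big(\beta(R-1)+\frac12-\frac1{2R}\Big)P^\circ+\beta\xi\le E .$$
The last step uses $\beta(R-\frac12)\le1/(2R)$. In particular $k_t\le E$, so
$$\frac{\tilde P}2\le\max\Big\{\frac E2,\ \Big(1-\frac1R\Big)V+\frac E{2R}\Big\}\le E,$$
because $1-1/R\le(1-\frac1{2R})(1-\beta)$. The new potential is therefore at most $E$. By induction, the potential at $T$ satisfies
$$V\le\xi+\tfrac32\log R\prod_{t=t_0+1}^T(1-\beta_t).$$

*Disparity.* Let $H_c,H_d$ correspond to $S^{T+1}$. If $0\le v<H_c(s)$, then $S_c^{T+1}(v)\le s$, and (8) gives $H_d(s)\ge e^{-P}v-\omega$. Hence $H_c-H_d\le P+\omega$. By symmetry, $\|H_c-H_d\|_\infty\le2V+\omega$. The stated bound follows from $2\xi+\omega\le14R^3\varepsilon$.

*Sampling error.* Fix a round, a group $c$, and one of the $K$ candidate indices before ranking. For each query, record that candidate's $U$ if it is a clicked document of group $c$, and record $2$ otherwise. Given the past, these $n$ values are i.i.d., with CDF $\pi_cM_cA_{c,t}$ on $[0,1]$.

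The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds by $2e^{-2nx^2}$ the probability that their empirical CDF has uniform error greater than $x$. A union bound over the $Km(T+1)$ choices, followed by averaging over candidate indices, completes the proof. ∎

**Proof of Corollary 1.** Plain refitting is the case $\beta_t=1$, $\varepsilon=0$. The derivation of (11) and (12) did not use the restriction on $\beta_t$. Now $k_t=y_t$, so $|k_t|\le(R-1)\max(P,P^\circ)$. By (12),
$$\max(\tilde P,\tilde P^\circ)\le\max\{R-1,\ 2-2/R\}\,\max(P,P^\circ).$$
For $1<R<2$, this factor equals $2-2/R<1$. The disparity between the two groups is at most $\max(P,P^\circ)$, and the result follows. ∎
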